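# Convex Multi-Token Prediction: What is a token worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoders with multi-token prediction (MTP) are usually tuned one round at a time. Each round also determines where the next one starts, so a horizon that is best for every single round can be far from best for the whole output. We show that minimizing expected completion time has an exact convex formulation. Our model covers decoders that are exact round by round and use either a draft chain with any verifier or a draft tree with a sequential verifier. Latencies are known and do not increase when committed tokens are removed from a draft. Controller arithmetic and drafter evaluations on committed text are not charged.

We define a *covering loss* on sampled text. It is convex in the weights placed on candidate rounds and, for block-verified chains, jointly in the weighted laws of draft tokens and draft lengths. Every decoder gives weights whose expected loss equals its expected time. Conversely, by resuming earlier drafts, we round arbitrary weights online into an exact decoder whose expected time is at most their expected loss.

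Two learning guarantees follow, with no exploration and no assumption on the target model. For a finite menu of rounds, a stack of regressions comes within a factor $1+\varepsilon$ of the fastest policy on that menu, plus a term controlled by the excess regression loss. Its depth is independent of the output length and polylogarithmic in the maximum horizon. For linear combinations of $d$ chain-drafting rules, an online decoder has wall-clock regret $\tilde O(\sqrt{dN})$ over $N$ tokens against the best covering loss in hindsight. This rate is optimal up to logarithmic factors.

## 1 Introduction

Speculative decoding proposes several tokens cheaply and checks them with one pass of the target model, without changing the output law (Leviathan et al., 2023; Chen et al., 2023). MTP heads supply such proposals from a single hidden state (Gloeckle et al., 2024; Cai et al., 2024). A designer must decide what to draft, how far to draft and how to verify. The aim of all three decisions is to reduce the time needed to finish the output.

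That time is a difficult objective. An MTP proposal for a given token depends on the position at which the round began, and this position depends on all earlier decisions. Completion time is therefore not convex in the drafter (Example 2). Nor is it determined by the quality of individual rounds. With maximum horizon $K$, a controller that maximizes true throughput in every round can be $K/2$ times slower than a fixed window (Example 1).

Anand, Parwani and Cao (2026) treat horizon selection as online control. They convert errors in predicted acceptance into throughput regret against the best horizon at each *visited* context, and they impose no stability assumption on the text. Their bound does not compare the controller with a policy that would have visited other contexts. Zhao and Cai (2026) give an exact expression for the expected number of rounds and optimize it by gradient steps, but the objective is not convex. We ask whether supervised prediction can reach the *fastest policy*, for an arbitrary language model.

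Our answer rests on a change of variables. Instead of choosing a round whenever the previous one ends, we place a nonnegative weight on candidate rounds at *every* position. Each candidate covers the next few positions to the extent that it would survive verification. We charge for all the weight, and we charge for ordinary decoding wherever the coverage is below one. These weights need not describe any schedule, because most candidates begin while the decoder is inside another round. We show that a missed round can be *resumed* later at no extra expected cost, so the relaxation loses nothing.

All results hold in the model of §3.1. Rounds are individually exact, drafts are chains or sequentially verified trees, latencies are known and monotone, and bookkeeping is not charged. Our contributions are the following.

- **A tight convex loss.** For menus closed under resumption, the optimal expected completion time equals the infimum of the expected covering loss. The rounding is online and lossless. For convex families of chain laws, this makes the joint choice of drafter, length rule and verifier one convex program (§4).
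- **Token prices.** For the same menus, an optimal decoder maximizes *priced* tokens per second, and the prices are nonnegative (§5.1).
- **Prediction error to optimal time.** Given $M$ rounds per position and a bounded latency ratio, $O(\varepsilon^{-3}\log^3(MK/\varepsilon))$ regression layers give a decoder within $1+\varepsilon$ of the fastest policy on that menu, plus a regression-error term. The decoder may use resumed rounds (§5.2).
- **Near-optimal online regret.** We learn combinations of $d$ chain-drafting rules with wall-clock regret $\tilde O(\sqrt{dN})$ against the best covering loss, and prove an $\Omega(\sqrt{dN})$ lower bound (§5.3).

## 2 Related Work

**Horizon selection and online learning.** SpecDec++ models the stopping of an autoregressive drafter as a Markov decision process (Huang et al., 2024). BanditSpec competes with the best fixed configuration (Hou et al., 2025). Liu et al. (2026) compete with the best single drafter in acceptance statistics. They observe that committed text can evaluate drafters that were never run, and we use that observation. The controller of Anand et al. (2026) is our starting point. Theorem 2 has the same form as their transfer theorem, with total time as the objective and the optimal policy as the comparator.

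**Objectives for drafters and verifiers.** Block verification maximizes the accepted length of a chain in one round (Sun et al., 2025; Thomas et al., 2026). Kim et al. (2026) write its survival as a running minimum along target text and train drafters on the resulting one-round objective. Zhao and Cai (2026) account for the interaction between rounds under token verification with a fixed block size. They condition on the output and compute the probability that a round starts at each position. The easy direction of Theorem 1 uses the same occupancies. Our contribution is the other direction, in which arbitrary weights are realized without loss.

**Covering problems and convex control.** Every finite Markov decision process has a linear program in its occupancies (Manne, 1960). Here that program has an equality constraint at each of exponentially many prefixes, which a learned predictor will not satisfy. The covering loss has no such constraints. Its role resembles that of convex controller parametrizations in online control (Agarwal et al., 2019), but it needs no stability assumption.

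Lossless online rounding is known for the parking permit problem, which covers time by fixed intervals (Meyerson, 2005; Coester and Turoczy, 2026). Our intervals end at random, and a fresh draft need not last as long as the one it replaces (Example 3). Theorem 2 adapts parallel algorithms for positive linear programs (Luby and Nisan, 1993; Young, 2001). Theorem 3 combines continuous exponential weights (Cover, 1991; Kalai and Vempala, 2002) with lazy switching (Blum and Burch, 2000; Geulen et al., 2010).

## 3 Speculation as a Covering Problem

We first define rounds and their survival, and then the loss.

### 3.1 One Round: Draft, Latency, Survival

The vocabulary is finite. The target has conditionals $p(\cdot\mid h)$, and $P(u\mid h)$ is the probability that it continues the prefix $h$ with the string $u$. Let $X_1,X_2,\dots$ be the generated text, and call $H_n=X_{1:n}$ the prefix at *position* $n$. We write $u\preceq w$ if $u$ is a prefix of $w$, and $u\prec w$ if it is a proper prefix.

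A *draft* $Y$ is a prefix-closed set of strings of length at most $K$, where $K\ge1$. It contains the empty string $\varnothing$. A *chain* consists of the prefixes of one string, and we identify it with that string. A *round* $a$ at $h$ samples a draft and obtains $p(\cdot\mid hu)$ for all $u\in Y$ in one target pass. It then commits a string $O=uv$, where $u\in Y$ and $v$ is a token. The *plain round* has $Y=\{\varnothing\}$.

**Definition 1 (Exactness and survival).** A round is *exact* if, for all strings $u$ and tokens $v$,
$$\Pr(uv\preceq O)=p(v\mid hu)\Pr(u\prec O).\tag{1}$$
Its *survival* is $s_a(u)=\Pr(u\prec O)/P(u\mid h)$, with $s_a(u)=0$ when $P(u\mid h)=0$.

Equation (1) is the usual requirement that $O$, continued by the target, has the target law. All rounds below are exact. Survival starts at $s_a(\varnothing)=1$ and is nonincreasing along the text. Token verification of a chain with draft conditionals $q_j$ has $s_a(u)=\prod_j\min\{1,q_j(u_j)/p_j(u_j)\}$ up to its horizon.

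Put $\nu(u)=\Pr(u\in Y)$. Since $u\prec O$ implies $u\in Y$, every round satisfies
$$s_a(u)\le\min_{w\preceq u}\frac{\nu(w)}{P(w\mid h)}.\tag{2}$$
For chains, block verification attains (2), even when the length depends on the sampled tokens (Lemma 2).

A verifier is *sequential* if it walks down from the root and bases each step on the draft, its own coins and the target conditionals at the nodes visited so far. We call a round **resumable** if its verifier is sequential or its draft is always a chain.

**Latency.** A round takes a known time $c(h,Y)\in[c_{\min},c_{\max}]$, where $c_{\min}>0$. Write $c(a)$ for its mean and $c_0(h)$ for the latency of the plain round. With $Y_u=\{w:uw\in Y\}$, we assume
$$c(hv,Y_v)\le c(h,Y)\qquad\text{for every token }v\in Y.\tag{3}$$
This holds if latency is nondecreasing in the draft size, or in the prefix length plus the draft size. We do not charge for controller arithmetic, for conditioning a draft on committed tokens, or for evaluating the drafter along committed text. None of these needs a target pass.

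**Decoders.** A decoder runs rounds until $N$ tokens are committed, and $J_N$ is their total latency. It may choose each round using its entire history. By (1), its text has the target law. A *menu* $\mathcal A$ specifies a set of resumable rounds at each prefix, including the plain round. Define
$$\mathrm{OPT}(\mathcal A)=\inf\mathbb E J_N$$
over all decoders that use $\mathcal A$, including those designed with full knowledge of the target. By backward induction, it suffices to consider decoders that use finitely many rounds at each prefix.

### 3.2 Plans and the Covering Loss

**Definition 2 (Plan).** A *plan* $y$ gives nonnegative weights $y_{n,a}$ to finitely many resumable rounds at each position $0\le n<N$. The rounds and weights at position $n$ depend only on $H_n$. A pair $e=(n,a)$ is an *offer*.

**Definition 3 (Covering loss).** For $e=(n,a)$, put $s_e(m)=s_a(X_{n+1:m})$. The *coverage* of position $m$ and the *covering loss* are
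$$z_m=\sum_{n\le m}\sum_a y_{n,a}\,s_{n,a}(m),\qquad
L(y)=\sum_{n<N}\sum_a y_{n,a}\,c(a)+\sum_{m<N}c_0(H_m)\,(1-z_m)_+ .\tag{4}$$

Each coverage term involves offers from at most $K+1$ consecutive positions. The law of the text does not depend on the plan, so one sample of target text gives an unbiased estimate of $\mathbb EL(y)$ for all plans at once.

For chains, the weight can be absorbed into the draft law. To *offer a measure* $\mu$ on strings is to give weight $|\mu|$, its total mass, to the block-verified round with law $\mu/|\mu|$. At position $n$, this offer has
$$\text{cost }\ \sum_Y\mu(Y)\,c(H_n,Y),\qquad
\text{coverage }\ \min_{n\le i\le m}\frac{\mu\{Y:X_{n+1:i}\preceq Y\}}{P(X_{n+1:i}\mid H_n)}\ \text{ at position }m.\tag{5}$$
The cost is linear in $\mu$ and the coverage is concave in $\mu$.

## 4 Decoding from a Plan

### 4.1 Resuming a Round

Suppose that $a$ was offered at $h$, but the decoder first becomes free at $hu$. The following lemma carries the offer forward.

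**Lemma 1 (Resumption).** *Let $a$ be a resumable round at $h$. For each $u$ with $P(u\mid h)>0$ there is a number $Z_a(u)\ge s_a(u)$ and, if this number is positive, a resumable round $a_u$ at $hu$ such that*
$$Z_a(u)\,s_{a_u}(w)\ge s_a(uw)\qquad\text{for all }w.\tag{6}$$
*Moreover, the budget $b(u)=Z_a(u)c(a_u)$, taken to be zero where $a_u$ is undefined, satisfies*
$$b(\varnothing)=c(a),\qquad\sum_vp(v\mid hu)\,b(uv)\le b(u).\tag{7}$$

For a sequential verifier, $a_u$ is the rest of the round given that the walk reaches $u$, and $Z_a(u)=s_a(u)$. With independent MTP heads and token verification, this amounts to drafting from the remaining heads of the earlier position.

For any other chain, $a_u$ block-verifies the rest of the draft given that it begins with $u$, and $Z_a(u)=\nu(u)/P(u\mid h)$. This multiplier can be large on a particular text. Inequality (7) says that the budget is nevertheless a supermartingale.

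A menu is *closed* if it contains $a_u$ whenever it contains $a$. One example is token verification at every horizon, with the heads of the current position or of any of the previous $K$ positions. Another is the set of all product laws on chains, with all exact verifiers.

For an offer $e=(n,a)$, write $Z_{e,i}=Z_a(X_{n+1:i})$. Let $\sigma_{e,i}(m)$ be the survival at position $m$ of its resumption at position $i$.

> **Algorithm 1: Decoding from a plan $y$**
>
> For $m=0,\dots,N-1$, once $H_m$ has been committed:
>
> 1. Give each offer $e$ made at position $m$ the balance $y_e$.
> 2. Set $I_m=1-\sum_{i<m}\sum_e w_{e,i}\,\sigma_{e,i}(m)$ and $R_m=I_m$.
> 3. Go through the offers with $Z_{e,m}>0$ in a fixed order. Set $f_{e,m}=\min\{\text{balance of }e,\ R_m/Z_{e,m}\}$ and $w_{e,m}=f_{e,m}Z_{e,m}$. Subtract $f_{e,m}$ from the balance and $w_{e,m}$ from $R_m$. All other offers have $f_{e,m}=w_{e,m}=0$.
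> 4. If exactly $m$ tokens are committed, start a round. Resume offer $e$ with probability $w_{e,m}/I_m$, and run the plain round with probability $R_m/I_m$.

Steps 1–3 depend only on the text. They are also carried out, after the fact, for positions inside a round. The number $I_m$ turns out to be the probability, given $H_m$, that a round starts at $m$.

### 4.2 The Covering Loss Is Tight

**Theorem 1 (Lossless convex formulation).** *In the model of §3.1, the following hold for every target.*

*(a) For every plan $y$, Algorithm 1 is an exact decoder with $\mathbb EJ_N\le\mathbb EL(y)$.*

*(b) Every decoder that uses resumable rounds has a plan on the same rounds with $z_m\equiv1$ and $\mathbb EL(y)=\mathbb EJ_N$. Hence, for every closed menu,*
$$\mathrm{OPT}(\mathcal A)=\inf_{y\text{ on }\mathcal A}\mathbb EL(y).\tag{8}$$

*(c) On every text, $L$ is convex in the weights. Suppose that a closed menu consists of a convex set of chain laws at each prefix, with all exact verifiers. Then (8) holds with one offered measure per position, ranging over the cone of that set, and $L$ is convex in these measures.*

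The proof of (a) has two parts. The decoder uses a plain round only after it has spent every live offer. By (6), a spent offer supplies at least its promised coverage, so plain rounds cost no more than the second sum in (4). Each offer is spent at most once along any text. By (7), postponing that expense cannot raise its expectation, which gives the first sum. Complete proofs are in Appendix B.

**Remark 1 (What is convex).** Convexity holds in the weights and measures that a model outputs, not in its network parameters. Product laws do not form a convex set, but (8) still holds for them.

## 5 From Covering Loss to Decoding Efficiency

We first describe the optimal decoder through prices. We then approach it by regression, and finally learn linear classes of plans online.

### 5.1 Token prices

Let $V(h)$ be the optimal expected remaining time from $h$, with $V(h)=0$ for $|h|\ge N$. The *price* of the next token is the time saved by receiving it for free:
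$$\lambda(h)=V(h)-\sum_vp(v\mid h)V(hv).$$

**Corollary 1 (Priced throughput).** *For a closed menu, $0\le\lambda(h)\le c_0(h)$. Every round $a$ in the menu at a prefix $h$ with $|h|<N$ satisfies*
$$\frac{\sum_uP(u\mid h)\,s_a(u)\,\lambda(hu)}{c(a)}\le1,\tag{9}$$
*with equality exactly when $a$ is an optimal next round.*

Constant prices turn the left side of (9) into a multiple of ordinary throughput. The rule of Anand et al. (2026) thus has the right form, but it values all tokens equally.

The nontrivial assertion is $\lambda\ge0$, which comes from Theorem 1. It implies that higher survival at the same cost never hurts. In particular, in a closed menu of chains with all exact verifiers, restricting to block verification does not increase the optimal completion time.

### 5.2 Prediction error to completion time

Fix a menu with $M$ rounds at each prefix, each verified sequentially or by block verification. The horizons $0,\dots,K$ of an MTP drafter are one example. The menu need not be closed. For $0<\varepsilon\le1/10$, set
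$$B=\frac{(K+1)c_{\max}}{c_{\min}},\quad
\beta=\frac{\ln(eB)}{\varepsilon},\quad
\eta=\frac{\varepsilon}{2\beta},\quad
\delta=\frac{\varepsilon}{MB},$$
$$S=\left\lceil\frac{\ln(2B/\delta)}{\ln(1+\eta)}\right\rceil,\quad
T=\lceil(1+\varepsilon)\beta S\rceil,\quad
\tau_t=-\varepsilon+\frac{t}{\beta S},\quad
g(x)=\min\{1,e^{-\beta x}\}.$$

We build a plan in $T$ layers. Each layer puts high prices on poorly covered positions and adds weight to the rounds that are predicted to pay for themselves.

> **Algorithm 2: Layered regression**
>
> Start with $y^0_{n,a}=\delta$, and let $z^t$ denote the coverage of $y^t$. For $t=1,\dots,T$:
>
> 1. Set the prices $\lambda^t_m=c_0(H_m)\,g(z^{t-1}_m-\tau_t)\,\mathbf 1\{z^{t-1}_m<2\}$.
> 2. From $H_n$, form a forecast $\hat r^t_{n,a}$ of the label $\sum_{n\le m<N}s_{n,a}(m)\,\lambda^t_m$.
> 3. If $\hat r^t_{n,a}>c(a)$ and $y^{t-1}_{n,a}<2B$, set $y^t_{n,a}=(1+\eta)y^{t-1}_{n,a}$. Otherwise keep the weight.
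>
> Decode from $y^T$ with Algorithm 1.

All weights at position $n$ can be computed from $H_n$. A label depends only on earlier layers and becomes available after $K$ more tokens, whichever rounds were run. The forecasters may therefore be trained offline or online, without exploration.

Let $r^t_{n,a}$ be the conditional mean of the label given $H_n$. The total excess squared loss, including approximation error, is
$$\mathcal E=\sum_{t,n,a}\mathbb E\,(\hat r^t_{n,a}-r^t_{n,a})^2 .$$

**Theorem 2 (Transfer to the optimal policy).** *For every target, every such menu and every choice of forecasters, Algorithm 2 gives an exact decoder with*
$$\mathbb EJ_N\le(1+8\varepsilon)\,\mathrm{OPT}(\mathcal A)+4B\sqrt{NM\mathcal E}.\tag{10}$$
*It uses $T=O\big(\varepsilon^{-3}\log^2B\,\log(MB/\varepsilon)\big)$ layers, independently of $N$.*

A weight can rise in only a small fraction of the layers, so no round earns much more than it costs under the average prices. Those prices therefore give a lower bound on the time of every decoder on the menu. A potential argument bounds the loss of our plan by the same quantity.

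**Remark 2 (Consequences).** If $\mathcal E=o(N)$ and the other parameters are fixed, the ratio to the fastest policy is at most $1+8\varepsilon+o(1)$. No stationarity or mixing is required. If every forecast is within $\varepsilon c(a)$ of its conditional mean, inequality (15) below gives $\mathbb EJ_N\le(1+13\varepsilon)\mathrm{OPT}(\mathcal A)$ for every $N$.

### 5.3 Learning drafts and horizons online

A *rule* maps each prefix to a measure on chains of mass at most one. It might offer one drafter at one horizon whenever some feature is present. Given $d$ rules $\mu^1,\dots,\mu^d$ and $\theta\in[0,1]^d$, let $L(\theta)$ be the covering loss of offering $\sum_i\theta_i\mu^i$ at each position. Put
$$L^\star=\mathbb E\min_{\theta\in[0,1]^d}L(\theta).$$

By Theorem 1(b) and (2), the plan of any chain decoder gives a rule whose expected loss is at most that decoder's expected time. If $d$ such plans are supplied as rules, $L^\star$ is at most the expected time of the best of these decoders.

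**Theorem 3 (Wall-clock regret).** *Let $\Gamma=2c_{\max}\log_2(2NKd)$. For any $d$ rules and $\varepsilon\in(0,1]$, there is an exact online decoder such that, for every target,*
$$\mathbb EJ_N\le(1+\varepsilon)\left(L^\star+c_{\max}+\frac{\Gamma d\ln(N(d+1))}{\varepsilon}\right)+2c_{\max}.\tag{11}$$
*The decoder accesses the target only through its verification passes.*

Since $L(0)\le Nc_{\max}$, tuning $\varepsilon$ gives
$$\mathbb EJ_N-L^\star=O\big(c_{\max}\sqrt{dN}\,\log(2NKd)+c_{\max}\,d\log^2(2NKd)\big).$$
Likelihood ratios need not be bounded, and $K$ enters only through logarithms.

The decoder draws at most $N$ samples from explicit densities on $[0,1]^d$, which are log-concave by (5). Such densities can be sampled to total variation error $N^{-2}$ in polynomial time (Lovász and Vempala, 2007). This error adds at most $c_{\max}$ to (11) and does not affect exactness.

**Proposition 1 (Sharpness).** *Let $N$ be a multiple of $2d$ and $K=1$, with latency $1$ for a plain round and $3/2$ for a one-token draft. There are $d$ rules with the following property. Every chain decoder that is exact for all targets, and accesses the target only through its passes, has $\mathbb EJ_N-L^\star\ge\sqrt{dN}/8$ for some target.*

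## 6 Conclusion and Future Work

For chains and sequentially verified trees with monotone latencies, resumption turns the minimization of completion time into a fractional covering problem without loss. This gives a convex objective, nonnegative token prices and a reduction from the optimal policy to regression.

Several questions remain. We do not treat trees whose verifiers look ahead, or decoders that are exact only after corrections across rounds. Theorem 3 competes with linear combinations of plans, and these need not include the ordinary decoder run with each mixture drafter. We report no experiments. An implementation would have to pay for evaluating the heads at every position, and would need far fewer layers than Theorem 2 prescribes.

## References

- Agarwal, Bullins, Hazan, Kakade, Singh. Online control with adversarial disturbances. ICML 2019.
- Anand, Parwani, Cao. Adaptive multi-token prediction: How far should we go? arXiv:2610.28619, 2026.
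- Blum, Burch. On-line learning and the metrical task system problem. *Machine Learning*, 2000.
- Cai et al. Medusa: Simple LLM inference acceleration framework with multiple decoding heads. ICML 2024.
- Chen et al. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318, 2023.
- Coester, Turoczy. Primal-dual online algorithms for the parking permit problem. arXiv:2607.08262, 2026.
- Cover. Universal portfolios. *Mathematical Finance*, 1991.
- Geulen, Vöcking, Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. COLT 2010.
- Gloeckle et al. Better & faster large language models via multi-token prediction. ICML 2024.
- Hou et al. BanditSpec: Adaptive speculative decoding via bandit algorithms. ICML 2025.
- Huang et al. SpecDec++: Boosting speculative decoding via adaptive candidate lengths. arXiv:2405.19715, 2024.
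- Kalai, Vempala. Efficient algorithms for universal portfolios. *JMLR*, 2002.
- Kim et al. BV loss: Block verification-aware loss for block diffusion speculative decoding. arXiv:2609.34832, 2026.
- Leviathan, Kalman, Matias. Fast inference from transformers via speculative decoding. ICML 2023.
- Liu et al. Not-a-Bandit: Provably no-regret drafter selection in speculative decoding for LLMs. 2026; arXiv:2510.20064.
- Lovász, Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- Manne. Linear programming and sequential decisions. *Management Science*, 1960.
- Luby, Nisan. A parallel approximation algorithm for positive linear programming. STOC 1993.
- Meyerson. The parking permit problem. FOCS 2005.
- Sun et al. Block verification accelerates speculative decoding. ICLR 2025; arXiv:2403.10444.
- Thomas, Hidary, Pal. Greedy multi-path block verification for faster decoding in speculative sampling. arXiv:2602.16961, 2026.
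- Young. Sequential and parallel algorithms for mixed packing and covering. FOCS 2001.
- Zhao, Cai. Training parallel speculative draft models by directly minimizing expected decoding rounds. arXiv:2610.10411, 2026.

**Outline of the Appendices.**

- Appendix A gives three examples of interaction between rounds.
- Appendix B proves the results of the main text.

## Appendix A: Why One Round Is Not Enough

In these examples the vocabulary is $\{0,1\}$ and every round takes unit time.

**Example 1 (Zero throughput regret, slow decoding).** Let $K\ge2$, and let the target always emit $0$. All heads propose $0$ when the prefix length is a multiple of $K$, and propose $1$ otherwise. At position $0$, throughput is uniquely maximized by horizon $K$, which leads to position $K+1$. The next $K-1$ rounds commit one token each. The throughput maximizer thus spends $K$ rounds on every $2K$ tokens, while the fixed window $K-1$ spends two.

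**Example 2 (Time is not convex in the drafter).** Use the same target, with $N=3$ and horizon $1$. Let the draft be correct with probability $\theta$ at position $0$ and $1-\theta$ at position $1$. Three rounds are needed if both drafts fail, and two otherwise. The expected time is $2+\theta(1-\theta)$, which is strictly concave.

**Example 3 (A later start can fall behind).** Let $K=5$. The target's sixth token is a fair bit, and all its other tokens are $0$. An autoregressive drafter proposes $0$ everywhere except at the seventh token. There it proposes a fair bit after $0$, and proposes $1$ after $1$.

Block verification commits six tokens in its first round. Its second round commits six with probability $1/4$ and one otherwise, for a mean total of $8.25$. Now cap a round at five tokens whenever its first target conditional is a point mass. This preserves exactness. The second round then starts at position $5$ and commits six tokens with probability $1/2$, for a mean total of $8.5$.

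A later start therefore cannot always be coupled to stay ahead, which is why Lemma 1 controls cost only in expectation. The example also contradicts the multi-round token-count statement in Theorem 2 of Sun et al. (2025), as it appears in the arXiv version. Their one-round statement is unaffected, and §5.1 gives optimality in expected completion time.

## Appendix B: Proofs of the Main Results

We first record block verification (Sun et al., 2025) in a form that allows random lengths.

**Lemma 2.** *For every law on chains, there is an exact verifier that attains equality in (2).*

*Proof.* Define
$$\alpha(\varnothing)=1,\qquad\alpha(uv)=\min\{\alpha(u)p(v\mid hu),\,\nu(uv)\},\qquad\Delta(u)=\alpha(u)-\sum_v\alpha(uv).$$
Scan the prefixes $u$ of the draft from longest to shortest. Stop at $u$ with probability $\Delta(u)/(\Delta(u)+\nu(u)-\alpha(u))$, reading $0/0$ as $1$. On stopping, commit $uv$, where $v$ is drawn in proportion to $\alpha(u)p(v\mid hu)-\alpha(uv)$.

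We claim that the scan visits $u$ and moves on with probability $\nu(u)-\alpha(u)$. If this holds for the children of $u$, then $u$ is visited with probability
$$\Pr(Y=u)+\sum_v\big(\nu(uv)-\alpha(uv)\big)=\Delta(u)+\nu(u)-\alpha(u).$$
The claim follows by downward induction. It also shows that the scan stops at $u$ with probability $\Delta(u)$ and never passes the root.

Hence $\Pr(O=uv)=\alpha(u)p(v\mid hu)-\alpha(uv)$. Telescoping gives $\Pr(u\prec O)=\sum_{w\succeq u}\Delta(w)=\alpha(u)$. These two identities imply (1), and the recursion for $\alpha$ gives equality in (2). ∎

**Proof of Lemma 1.** *Sequential verifiers.* Take $Z_a(u)=s_a(u)$. Let $a_u$ be the round conditioned on $u\prec O$, with draft $Y_u$ and with $u$ removed from the output. The conditioning event involves target conditionals only at proper prefixes of $u$, which are known once $hu$ is committed. So $a_u$ needs one pass, on $Y_u$, and its verifier is sequential.

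Equation (1) is preserved by the conditioning, and $s_{a_u}(w)=s_a(uw)/s_a(u)$. This gives (6). The budget satisfies
$$P(u\mid h)\,b(u)=\mathbb E\big[c(hu,Y_u)\,\mathbf 1_{E_u}\big],\tag{12}$$
where $E_u=\{u\prec O\}$.

*Other chains.* Take $Z_a(u)=\nu(u)/P(u\mid h)$, which is at least $s_a(u)$. Let $a_u$ apply Lemma 2 to the law of $Y_u$ given $u\in Y$. Then (2) gives
$$Z_a(u)\,s_{a_u}(w)=\min_{w'\preceq w}Z_a(uw')\ge s_a(uw).$$
Equation (12) holds again, now with $E_u=\{u\in Y\}$.

In both cases, the events $E_{uv}$ for different tokens $v$ are disjoint subsets of $E_u$. Summing (12) over $v$ and using (3) proves (7). ∎

**Proof of Theorem 1.** *Part (b).* Fix a prefix $x$ with $|x|<N$ and $P(x)>0$. The text begins with $x$ exactly when some round starts at a prefix of $x$ and commits beyond $x$. That round is unique, so
$$P(x)=\sum_{hu=x}\sum_a\Pr(a\text{ is run at }h)\,P(u\mid h)\,s_a(u).\tag{13}$$
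Give $a$ the weight $\Pr(a\text{ is run at }h)/P(h)$ at the prefix $h$. Dividing (13) by $P(x)$ gives $z_m\equiv1$, and the first sum in (4) has mean $\mathbb EJ_N$. Together with (a), this proves (8).

*Part (a): start probabilities.* We show by induction on $m$ that, given $H_m$, a round starts at $m$ with probability $I_m$. Assume this for all $i<m$. Offer $e$ is then resumed at $i$ with conditional probability $w_{e,i}$. Apply (13) to the decoder that follows Algorithm 1 before position $m$ and uses plain rounds afterwards. Plain rounds cover only their own position, so the start probability at $m$ is
$$1-\sum_{i<m}\sum_ew_{e,i}\,\sigma_{e,i}(m)=I_m.$$
In particular, $I_m\ge0$, and step 4 is almost surely executed only when $I_m>0$. The decoder is well defined, and it is exact because all its rounds are exact.

*Plain rounds.* Given $H_m$, a plain round is chosen in step 4 with probability $R_m$, the value left after step 3. Suppose $R_m>0$. Every offer with $Z_{e,m}>0$ then has zero balance, so $\sum_{i\le m}f_{e,i}=y_e$. This includes every offer with $s_e(m)>0$. By (6),
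$$1-R_m=\sum_e\sum_{i\le m}f_{e,i}Z_{e,i}\,\sigma_{e,i}(m)\ge\sum_e\sum_{i\le m}f_{e,i}\,s_e(m)=z_m.$$
Thus $R_m\le(1-z_m)_+$ in all cases.

*Resumed rounds.* Fix $e=(n,a)$, condition on $H_n$, and put $b_m=b(X_{n+1:m})$. The expected time spent on resumptions of $e$ is $\mathbb E\sum_mf_{e,m}b_m$. Consider
$$U_m=\sum_{n\le i<m}f_{e,i}\,b_i+\Big(y_e-\sum_{n\le i<m}f_{e,i}\Big)b_m.$$
The increment $U_{m+1}-U_m$ equals $b_{m+1}-b_m$ times the balance after position $m$. That balance is nonnegative and determined by $H_m$. By (7), $U_m$ is a supermartingale, so
$$\mathbb E\sum_{m<N}f_{e,m}b_m\le\mathbb EU_N\le U_n=y_e\,c(a).$$
Summing over offers and adding the plain rounds proves (a).

*Part (c).* Convexity follows from (4) and (5), because $(1-z)_+$ is convex and nonincreasing. Suppose that a position has offers with weights $y_a$ and chain laws $Q_a$. Replace them by the measure $\sum_ay_aQ_a$, which lies in the cone. The cost is unchanged. Coverage does not decrease, by (2) and because a minimum of sums is at least the sum of the minima. ∎

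**Proof of Corollary 1.** Write $V(h)-V(hO)$ as the sum of $V(hu)-V(huv)$ over all $uv\preceq O$. By (1),
$$V(h)-\mathbb EV(hO)=\sum_uP(u\mid h)\,s_a(u)\,\lambda(hu).$$
Bellman's equation $V(h)=\inf_a\{c(a)+\mathbb EV(hO)\}$ now gives (9) and its equality case. The plain round gives $\lambda(h)\le c_0(h)$.

For nonnegativity, take any decoder started at $h$ and its plan from Theorem 1(b). For each token $v$ of positive probability, form a plan started at $hv$ as follows. Keep all later offers. Replace each offer of a round $a$ at $h$ by an offer of $a_v$, multiplying its weight by $Z_a(v)$, and drop the offer if $Z_a(v)=0$.

By (6), coverage remains at least one. By (7), the expected cost averaged over $v\sim p(\cdot\mid h)$ does not increase. The menu is closed, so Theorem 1(a) bounds $\sum_vp(v\mid h)V(hv)$ by the expected time of the original decoder. Taking the infimum gives $\lambda(h)\ge0$. ∎

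**Proof of Theorem 2.** Write $\mathrm{OPT}=\mathrm{OPT}(\mathcal A)$. A round commits at most $K+1$ tokens, so $\mathrm{OPT}\ge Nc_{\max}/B$. Let $y^\star$ be the plan of an optimal decoder. Its coverage is one and its weights are at most one. For an offer $e=(n,a)$, put $c_e=c(a)$ and $\rho_e=\max_t|\hat r_e^t-r_e^t|$.

*No offer earns much more than it costs.* Define $\lambda^0$ and $r^0$ from $z^0$ and $\tau_0$ by the same formulas as in the other layers. Then $\lambda_m^0\le c_{\max}e^{-\beta\varepsilon}\le c_{\max}/B$, so $r_e^0\le c_{\min}\le c_e$. Coverage increases with $t$, and $\tau_t-\tau_{t-1}=1/(\beta S)$. Hence $\lambda_m^t\le\exp(1/S)\lambda_m^{t-1}$, and the same inequality holds for $r_e^t$.

Consider a layer in which $y_e$ is not raised. If $\hat r_e^t\le c_e$, then $r_e^t\le c_e+\rho_e$. Otherwise $y_e^{t-1}\ge2B$. Every position with a positive price then has $s_e(m)<1/B$, so $r_e^t\le(K+1)c_{\max}/B\le c_e$.

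The weight $y_e$ is raised at most $S$ times. Each raising layer is therefore at most $S$ layers after layer $0$ or a non-raising layer, and has $r_e^t\le3(c_e+\rho_e)$. Thus $\sum_{t=1}^Tr_e^t\le(T+2S)(c_e+\rho_e)$.

Since $y^\star$ has coverage one and $y^\star_{n,a}$ depends only on $H_n$, we have $\mathbb E\sum_m\lambda_m^t=\mathbb E\sum_ey_e^\star r_e^t$. Also $(T+2S)/(\beta S)\le1+\varepsilon+3/\beta\le1+4\varepsilon$. Therefore
$$\frac1{\beta S}\,\mathbb E\sum_{t=1}^T\sum_m\lambda_m^t\le(1+4\varepsilon)\Big(\mathrm{OPT}+\mathbb E\sum_ey_e^\star\rho_e\Big).\tag{14}$$

*The prices pay for the plan.* Define
$$\Phi_t=\sum_mc_0(H_m)\,\mathbf 1\{z_m^t<2\}\int_{z_m^t-\tau_t}^\infty g(x)\,dx.$$
Initially, $\Phi_0\le Nc_{\max}e^{-\beta\varepsilon}/\beta\le\varepsilon\,\mathrm{OPT}$. Since $\tau_T\ge1$, the final potential $\Phi_T$ is at least the second sum in $L(y^T)$.

In layer $t$, first raise $\tau$. Because $g$ is nonincreasing, the potential grows by at most $\sum_m\lambda_m^t/(\beta S)$. Next raise the coverage. If $z_m^{t-1}<2$, it grows by at most $2\eta=\varepsilon/\beta$. Over this range $g$ falls by a factor of at most $e^\varepsilon$, so the $m$th term drops by at least $e^{-\varepsilon}\lambda_m^t(z_m^t-z_m^{t-1})$. If $z_m^{t-1}\ge2$, both the term and the price are zero. Summing over layers gives
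$$\Phi_T+\sum_{t,m}\lambda_m^t(z_m^t-z_m^{t-1})\le e^\varepsilon\Big(\Phi_0+\frac1{\beta S}\sum_{t,m}\lambda_m^t\Big).$$

An increment of $y_{n,a}$ depends only on $H_n$, and it occurs only when $r_e^t\ge c_e-\rho_e$. Hence
$$\mathbb E\sum_{t,m}\lambda_m^t(z_m^t-z_m^{t-1})=\mathbb E\sum_{t,e}(y_e^t-y_e^{t-1})\,r_e^t\ge\mathbb E\sum_e(y_e^T-\delta)(c_e-\rho_e).$$

*Conclusion.* The initial weights cost at most $NM\delta c_{\max}\le\varepsilon\,\mathrm{OPT}$. For $\varepsilon\le1/10$, we have $\varepsilon+e^\varepsilon(1+5\varepsilon)\le1+8\varepsilon$ and $e^\varepsilon(1+4\varepsilon)\le2$. Combining the last two displays with (14) yields
$$\mathbb EL(y^T)\le(1+8\varepsilon)\,\mathrm{OPT}+\mathbb E\sum_e(y_e^T+2y_e^\star)\,\rho_e.\tag{15}$$
Now $y_e^T+2y_e^\star\le3B+2\le4B$, and Cauchy–Schwarz gives $\mathbb E\sum_e\rho_e\le\sqrt{NM\mathcal E}$. Theorem 1(a) proves (10).

If $\rho_e\le\varepsilon c_e$, the last term of (15) is at most $\varepsilon\,\mathbb EL(y^T)+2\varepsilon\,\mathrm{OPT}$. Rearranging gives the bound in Remark 2. ∎

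**Proof of Theorem 3.** Let $\mu_n^\theta=\sum_i\theta_i\mu^i(H_n)$. Write $L(\theta)=\sum_m\ell_m(\theta)$, where $\ell_m$ collects the two terms of (4) at position $m$. The function $\ell_m$ is convex, takes values in $[0,(d+1)c_{\max}]$, and is determined by $H_m$. It is therefore known before the offer at position $m$ is made.

*Choosing the parameter.* Put $\kappa=\varepsilon/\Gamma$. Let $\pi_m$ have density $\Omega_m^{-1}\exp(-\kappa\sum_{j\le m}\ell_j)$ on $[0,1]^d$, where $\Omega_m$ normalizes and $\Omega_{-1}=1$. Draw $\theta_{-1}$ uniformly. At position $m$, keep $\theta_m=\theta_{m-1}$ with probability $\exp(-\kappa\ell_m(\theta_{m-1}))$. Otherwise *switch* to a fresh sample from $\pi_m$. Offer $\mu_m^{\theta_m}$.

Given the text, induction shows that $\theta_m\sim\pi_m$, and that a switch occurs with probability
$$1-\Omega_m/\Omega_{m-1}\le\ln(\Omega_{m-1}/\Omega_m).$$
Since $\Omega_{m-1}/\Omega_m=\mathbb E_{\pi_m}e^{\kappa\ell_m}$, Jensen's inequality gives $\kappa\,\mathbb E_{\pi_m}\ell_m\le\ln(\Omega_{m-1}/\Omega_m)$. Put $F=-\kappa^{-1}\ln\Omega_{N-1}$. Given the text, $\sum_m\ell_m(\theta_m)$ has mean at most $F$, and the mean number of switches is at most $\kappa F$.

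Let $\theta^\star$ minimize $L$ on this text, and set $\zeta=1/(N(d+1))$. The cube $(1-\zeta)\theta^\star+\zeta[0,1]^d$ has volume $\zeta^d$. By convexity, $L\le L(\theta^\star)+c_{\max}$ on it. Therefore
$$F\le L(\theta^\star)+c_{\max}+\kappa^{-1}d\ln(N(d+1)).\tag{16}$$

*Catching up after a switch.* Suppose that we switch to $\theta$ at position $m$. We must replace the coverage that $\theta$ would have obtained from its offers before $m$. For $j\ge m$, define a measure on strings by
$$\gamma_j(w)=\sum_{n<m}\frac{\mu_n^\theta(X_{n+1:j}\,w)}{P(X_{n+1:j}\mid H_n)},\qquad W_j=|\gamma_j|.$$
By (5), the missing coverage at $j$ is at most $\min_{m\le i\le j}W_i$. Also by (5), offering $\gamma_t$ at position $t$ gives coverage $\min_{t\le i\le j}W_i$ at $j\ge t$.

Start with $t=m$ and offer $\gamma_t$, scaled down to mass $2$ if $W_t>2$. If $W_t\le2$, this supplies all the missing coverage from $t$ onwards, and we stop. Otherwise it supplies coverage at least one until the first position $t'$ with $W_{t'}<W_t/2$, where we repeat the step. There are at most $1+(\log_2W_m)_+$ such offers, each of cost at most $2c_{\max}$.

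With these offers, the coverage at every position $j$ is at least the smaller of one and the coverage of the fixed parameter $\theta_j$. The loss of our plan is thus at most $\sum_j\ell_j(\theta_j)$ plus the cost of catching up.

*Bounding that cost.* Let $\overline W_m$ be the value of $W_m$ for a switch at $m$ to $\theta=(1,\dots,1)$. It dominates $W_m$ for every $\theta$. It has at most $K$ nonzero terms in $n$, each of mean at most $d$, so $\mathbb E\overline W_m\le Kd$. Moreover,
$$(\log_2W_m)_+\le\log_2(NKd)+\frac{\overline W_m}{NKd}.$$
The expected cost of catching up is therefore at most $\Gamma\kappa\,\mathbb EF+2c_{\max}$.

The plan has expected loss at most $(1+\varepsilon)\mathbb EF+2c_{\max}$. Condition on the independent seed used to select the parameters, apply Theorem 1(a), and use (16). ∎

**Proof of Proposition 1.** Draw $x$ uniformly from $\{0,1\}^N$. The target emits the next bit of $x$ after each proper prefix of $x$, and emits $0$ after every other prefix.

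A plain pass reveals at most one new bit of $x$. A pass with a draft reveals two new bits only if the draft guesses an unrevealed bit, which has probability $1/2$. In either case, the latency is at least the conditional expected number of new bits. All $N$ bits must be revealed, so $\mathbb EJ_N\ge N$ on average over $x$.

Split the positions into $d$ consecutive segments of $n=N/(2d)$ pairs. Rule $i$ offers the draft $0$ with weight one at the first position of each pair in segment $i$. If $\theta_i=0$, each of these pairs has loss $2$. If $\theta_i=1$, each has loss $3/2$ or $5/2$, independently and with equal probability.

Let $D_n$ be a sum of $n$ independent uniform signs. Khintchine's inequality gives $\mathbb E|D_n|\ge\sqrt{n/2}$. Choosing the better value of $\theta_i\in\{0,1\}$ in each segment gives
$$\mathbb E_x\min_\theta L(\theta)\le N-\frac d4\,\mathbb E|D_n|\le N-\frac{\sqrt{dN}}8.$$
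Some $x$ therefore has the stated regret. ∎
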